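# Clustering via Noisy Same-Cluster Queries below the Planted Clique Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-means clustering with a same-cluster oracle whose answers are persistently corrupted with a constant probability $p<1/2$. Earlier algorithms first identify the clusters from the answers, which is believed to be intractable for clusters much smaller than $\sqrt n$. We show that this step can be avoided. For every fixed $\epsilon$, if each of the $K$ hidden clusters has $\Omega(\log K)$ points, then a polynomial-time algorithm with $O(K^2\log^2K)$ non-adaptive queries finds $K$ centers whose cost is at most $1+\epsilon$ times that of the hidden clustering. The hidden clustering may be arbitrary, and each smaller cluster can be accommodated with $O(\log(1/\epsilon))$ additional centers. The result extends to $K$-median and $K$-means in finite metric spaces. We also prove that small clusters make the problem hard, so an earlier guarantee that was stated for all inputs needs a further assumption.

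## 1 Introduction

The $K$-means objective is NP-hard to approximate within some constant factor [3]. Ashtiani et al. [2] proposed to overcome such hardness with an oracle that tells whether two points lie in the same cluster. When the oracle describes an optimal clustering, Ailon et al. [1] obtained a $(1+\epsilon)$-approximation from $\mathrm{poly}(K/\epsilon)$ queries. Li, Song and Zhang [17] allowed the hidden clustering to be arbitrary and its number of clusters to be unknown.

A human oracle makes mistakes, and repeating a question does not correct them. The papers [1, 5, 17] therefore also consider persistent noise. The approach is to draw a sample, identify its clusters from the noisy answers, and continue as in the noiseless case. The stated query bounds are $O(K^{15}/\epsilon^8)$ in [1] and, when all clusters are recovered, $\tilde O(K^7/\epsilon^6)$ in [17]. This approach has two limitations.

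1. It needs large clusters. Known polynomial-time algorithms identify clusters among $n$ points only down to size about $\sqrt n$. Going polynomially below this size in general would solve the planted clique problem [21]. For $K$ equal clusters, this means about $K$ distinct points in each.
2. It needs many queries. The best known polynomial-time algorithms use about $K^3$ queries just to detect one cluster holding a $1/K$ fraction of the points, and this is conjectured to be necessary [15, 19, 20].

We show that neither limitation applies to finding good centers. Suppose that we add centers greedily, and consider the saving that the true center of some cluster would bring. If the cluster's own points account for a noticeable part of this saving, then the cluster is dense in a set that the geometry singles out, and the noisy oracle can find it there. Otherwise a single center saves much more than this cluster needs, so the greedy method makes unusually fast progress. The clusters that are hard to find therefore need not be found.

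**Problem Setup.** A set $X$ of $n$ points is partitioned into hidden clusters $X_1,\dots,X_K$. In the *Euclidean case*, $X\subseteq\mathbb R^d$ and centers may be placed anywhere. In the *finite case*, $X$ and a set $F$ of allowed centers lie in an explicitly given metric space. The finite case includes $K$-median, because the square root of a metric is a metric.

**Definition 1 (cost).** Let $D(x,y)$ be the squared distance, $D(x,C)=\min_{c\in C}D(x,c)$ and $\Phi(Y,C)=\sum_{x\in Y}D(x,C)$. Let $\mu_i$ be a best allowed center for $X_i$, which is its centroid in the Euclidean case. The cost of the hidden clustering is $\Phi^*=\sum_i\Phi(X_i,\mu_i)$.

**Definition 2 (noisy oracle).** Each unordered pair of points is *corrupted* independently with probability $p<1/2$. On an uncorrupted pair the oracle reports correctly whether the points are in the same cluster. On a corrupted pair an adversary chooses the answer. A repeated query receives the same answer.

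This is the semi-random model of [6]. It covers the oracles of [1, 17]. Throughout, $p$ is fixed and constants may depend on it.

The algorithm is given $\epsilon$ and a budget $k\ge\max(K,2)$, but need not know $K$. It must output at most $k$ centers $C$ with $\Phi(X,C)\le(1+\epsilon)\Phi^*$. If the hidden clustering is optimal and $k=K$, this is the problem of [1].

*Table 1: Notations*

| Symbol | Meaning |
|---|---|
| $K,\ K_0,\ k$ | number of clusters, number of small clusters, budget |
| $U,\ w,\ N$ | queried points, their weights, an upper bound on their number |
| $U_i$ | $U\cap X_i$ |
| $F$ | candidate centers |
| $b$ | size of a seed, $\Theta(\log N)$ |
| $I,\ J$ | recovered clusters, large unrecovered clusters |
| $m$ | budget left after serving the recovered clusters || $G(C)$ | largest saving from adding one center to $C$ |

**Our Contributions.** Our main result is Theorem 14. In the Euclidean case, suppose that every cluster has $\Omega(\epsilon^{-3}\log(k/\epsilon))$ points. We solve the problem with
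$$O\big(\epsilon^{-11}k^2\log^2(k/\epsilon)\big)$$
non-adaptive queries, in time $\mathrm{poly}(n,d)\cdot(k/\epsilon)^{O(1/\epsilon)}$. Neither the number of queries nor the required cluster size depends on $n$ or $d$. No margin, balance or shape is assumed. If $K_0$ clusters are below the size threshold, the same guarantee holds with a budget of $K+O(K_0\log(1/\epsilon))$.

The size assumption by itself does not make $K$-means easier, since points can be duplicated. To the best of our knowledge, this is the first approximation scheme with a noisy same-cluster oracle that allows clusters of size subpolynomial in $K$.

We first give an algorithm that queries all pairs (Section 3), and then run it on a sample (Section 4). Section 5 shows that the size assumption cannot simply be dropped. With clusters of size three and any noise rate $p>0$, no algorithm running in time $\mathrm{poly}(n,d,1/\epsilon)$ exists unless $\mathrm{NP}=\mathrm{RP}$, whatever its number of queries. Under a weak exponential-time hypothesis, time $(nd)^{\mathrm{poly}(1/\epsilon)}$ is also impossible.

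Avoiding identification has a price. Our guarantee concerns the total cost and not each centroid, and the exponent of the running time depends on $\epsilon$.

**Related Work.** Mazumdar and Saha [21] studied exact recovery with a noisy oracle. They recover clusters of logarithmic size in quasi-polynomial time, by finding a dense subgraph and extending it by majority votes. Our subroutine Scan applies this idea inside short blocks. Polynomial-time recovery of large clusters was developed further in [6, 22, 23]. Gamlath et al. [10] use a noiseless oracle to approximate both the cost and the partition. Learning-augmented algorithms such as [8] receive a noisy *label* for each point, which is far more informative than a noisy comparison.

Without any oracle, $O(K\log(1/\epsilon))$ centers suffice for a $(1+\epsilon)$-approximation [14, 18]. Our greedy analysis follows the pattern of those results, and the oracle removes the factor in front of $K$ for the large clusters. Our sampling argument follows Feldman and Langberg [9]. Hardness in the presence of noisy advice was shown for constraint satisfaction problems in [12].

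## 2 Preliminaries

In the algorithms and lemmata we assume $\epsilon\le10^{-3}$. We prove a ratio of $1+O(\epsilon)$ and rescale $\epsilon$ at the end. We often use the inequality
$$D(x,C)\le(1+\eta)D(x,y)+(1+1/\eta)D(y,C)\qquad(\eta>0). \tag{2.1}$$
We write $\Phi_w(Y,C)=\sum_{x\in Y}w_xD(x,C)$ and $u(Y)=\sum_{x\in Y}u(x)$.

**Lemma 1 ([16]).** For every finite weighted set $Y\subseteq\mathbb R^d$ and integer $t\ge1$, some average $f$ of $t$ points of $Y$, with repetitions allowed, satisfies $\Phi_w(Y,f)\le(1+1/t)\min_c\Phi_w(Y,c)$.

**Lemma 2 ([13]).** Given weighted points, a finite set $F$ of candidates, $P\subseteq F$ and $r\ge0$, one can in polynomial time add at most $r$ centers from $F$ to $P$ so that the cost is within an absolute constant factor of the best possible.

The case $P=\emptyset$ is the cited one. The general case follows by placing a point of sufficiently large weight on each member of $P$.

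Let $A_{xy}\in\{1,-1\}$ be the oracle's answer, with $1$ meaning "same cluster". Let $\xi_{xy}=-1$ if the pair is corrupted and $\xi_{xy}=1$ otherwise, and set $A_{xx}=\xi_{xx}=1$. Then $A_{xy}\ge\xi_{xy}$ within a cluster and $-A_{xy}\ge\xi_{xy}$ across clusters. We write $A(S,S')$ and $\xi(S,S')$ for sums over $S\times S'$.

Let $U\subseteq X$ be chosen independently of the noise, with $|U|\le N$, and put
$$\delta=1-2p,\qquad \ell=\lceil48\delta^{-2}\ln N\rceil,\qquad b=\lceil3\ell/\delta\rceil .$$

**Lemma 3.** With probability at least $1-1/N$, both of the following hold.

- (a) $\xi(S,S')>\frac\delta2|S||S'|$ for all $S,S'\subseteq U$ of size at least $\ell$.
- (b) $\xi(x,U_i)>\frac\delta2|U_i|$ for all $x\in U$ and all $i$ with $|U_i|\ge\ell$.

In this case we say that the noise is *regular* on $U$. Our algorithms use nothing else about the noise.

A *seed* is a set $S\subseteq U$ of $b$ points such that $A(S',S'')>0$ for all disjoint $\ell$-subsets $S',S''$ of $S$. Let $\mathrm{Maj}(S)=\{x\in U:A(x,S)>0\}$.

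> **Algorithm 1.** Scan$(u)$, for a function $u:U\to\mathbb R_{\ge0}$.
>
> 1. Sort $U$ by non-increasing $u$. Cut it into consecutive blocks of $\lceil b/\epsilon\rceil$ points, the last possibly shorter.
> 2. For every seed $S$ contained in a block, output $\mathrm{Maj}(\mathrm{Maj}(S))$.

**Lemma 4.** Scan runs in time $N^{O(\log(1/\epsilon))}$. If the noise is regular, then every set that it outputs equals some $U_i$, and every $U_i$ that it does not output satisfies
$$u(U_i)\le\epsilon\,u(U)+b\max_{x\in U_i}u(x). \tag{2.2}$$

A maximum over the empty set is taken to be zero. Lemmata 3 and 4 are proved in Appendix A.

## 3 Basic Algorithm

**Algorithm.** We describe the algorithm for a set $U\subseteq X$ with weights $w_x\ge1$ and a finite set $F$ of candidates. The theorem of this section takes $U=X$ and $w\equiv1$. General weights are needed in Section 4.

A cluster is *recovered* once a call to Scan has output it. For a current set of centers $C$ and a candidate $f\in F$, define
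$$G(C)=\max_{f'\in F}\big[\Phi_w(U,C)-\Phi_w(U,C\cup\{f'\})\big],$$
$$u_{C,f}(x)=w_x\max\{0,\;D(x,C)-(1+\epsilon)D(x,f)\}.$$
Note that $u_{C,f}(U)\le G(C)$.

> **Algorithm 2.** The Basic Algorithm.
>
> *Phase 1.* For every $f\in F$ and every ball around $f$, call Scan on the indicator function of the ball.
>
> **repeat**
>
> - *Phase 2.* Let $I$ be the set of clusters recovered so far, and let $m=k-|I|$. For $i\in I$, let $\tilde f_i\in F$ minimize $\Phi_w(U_i,\cdot)$. Obtain $C$ from Lemma 2 with $P=\{\tilde f_i:i\in I\}$ and $r=\lfloor2m/3\rfloor$.
> - *Phase 3.* Do the following $\lceil m/3\rceil$ times: call Scan$(u_{C,f})$ for every $f\in F$, and then add to $C$ a center attaining $G(C)$.
>
> **until** Phase 3 recovers no cluster outside $I$. Return $C$.

Phase 1 recovers the isolated clusters. The remaining large clusters lie close to other clusters, so Phase 2 obtains a constant-factor approximation from two thirds of the remaining budget. Phase 3 spends the last third. It either drives down the excess cost or exposes a new cluster, in which case we start another round.

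If more than $k$ different sets are ever output, the noise is not regular and we stop with an arbitrary center. There are thus at most $k+1$ rounds.

**Analysis.** We assume regular noise and consider the last round. The proofs appear in Appendix B.

Fix an integer $s\ge b/\epsilon^2$. Call cluster $i$ *large* if $|X_i|\ge2s$, and *small* otherwise. We assume that
$$k\ge K+\gamma K_0,\qquad\text{where }\gamma=\lceil6\ln(1/\epsilon)\rceil. \tag{3.1}$$
We also assume that $|U|\ge s$ if there is a large cluster. Let $\rho(f)$ be the squared radius of the smallest closed ball around $f$ that contains at least $s$ points of $U$. Fix any reference centers $f_1,\dots,f_K\in F$, and put
$$\Psi=\sum_i\Phi_w(U_i,f_i),\qquad R=\sum_{i\text{ large}}\rho(f_i).$$

Let $g_i=\tilde f_i$ for $i\in I$ and $g_i=f_i$ otherwise, so that $\sum_i\Phi_w(U_i,g_i)\le\Psi$. Let $J$ be the set of large clusters outside $I$. For $i\in J$, let $\beta_i=\min_{i'\ne i}D(g_i,g_{i'})$. The first lemma says that the clusters in $J$ are not isolated.

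**Lemma 5.** $\sum_{i\in J}|U_i|\beta_i\le24\Psi+8bR$.

This allows us to bound the cost of the solution $C^0$ computed in Phase 2.

**Lemma 6.** $\Phi_w(U,C^0)=O\big(\Psi+\sum_{i\in J}w(U_i)\beta_i\big)$.

The next lemma controls the last term of (2.2).

**Lemma 7.** For all $x\in U$, $f\in F$ and $C\ne\emptyset$,
$$u_{C,f}(x)\le\frac{8w_x}\epsilon\Big(\frac{G(C)}s+\rho(f)\Big).$$

Finally, a round that finds no new cluster converges quickly.

**Lemma 8.** Let $M\ge0$. Suppose that every set $C$ occurring in Phase 3 of the last round satisfies
$$\sum_{i\in J}b\max_{x\in U_i}u_{C,f_i}(x)\le8\epsilon m\,G(C)+M. \tag{3.2}$$
Then the output has weighted cost at most $(1+\epsilon)\Psi+M+\epsilon\,\Phi_w(U,C^0)$.

Lemmata 5–8 give our first theorem.

**Theorem 9.** There is a constant $c$ such that the following holds for $\epsilon\in(0,1/2]$. Let $K_0$ be the number of clusters with fewer than $c\epsilon^{-2}\ln n$ points, and let $k\ge K+cK_0\ln(1/\epsilon)$. With probability at least $1-1/n$, the basic algorithm returns at most $k$ centers of cost at most $(1+\epsilon)\Phi^*$. Its running time is $\mathrm{poly}(|F|)\,n^{O(\log(1/\epsilon))}$ in the finite case and $\mathrm{poly}(d)\,n^{O(1/\epsilon)}$ in the Euclidean case.

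## 4 Improved Algorithm

We now run the basic algorithm on a weighted sample of size nearly linear in $k$. It is not enough that the sample preserve the cost of every solution. A large cluster may receive very few sample points, and these may have large weights, which makes the last term of (2.2) large. We therefore sample so that every point of large weight has many sample points nearby, possibly from other clusters.

Let $Z=\{z_j\}$ be a constant-factor approximate solution with at most $k$ centers. Lemma 2 provides it without queries. In the Euclidean case we use the data points as candidates for this step, losing a factor of two by Lemma 1. Partition $X$ into *cells* $V_j$ according to the nearest $z_j$, discarding centers with empty cells. Define
$$v_j=\frac{\Phi(V_j,z_j)}{|V_j|},\qquad a_x=D(x,z_j)+v_j\quad(x\in V_j),\qquad\Gamma=\sum_xa_x.$$
Then $\Gamma=2\Phi(X,Z)=O(\Phi^*)$. The *core* of $V_j$ is $\{x\in V_j:D(x,z_j)\le2v_j\}$. It contains at least half of the cell.

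Let $\Lambda=\ln(k/\epsilon)$ in the Euclidean case and $\Lambda=\ln(k|F|/\epsilon)$ in the finite case. For a sufficiently large constant $c_0$, set
$$B=\lceil c_0\epsilon^{-5}\Lambda\rceil,\qquad N=4Bk,\qquad s=\lceil b/\epsilon^3\rceil,\qquad t=\lceil1/\epsilon\rceil .$$
Since $b=O(\log N)$, we have $B\ge4s$.

> **Algorithm 3.** The Improved Algorithm.
>
> 1. Compute $Z$. If $\Gamma=0$, return $Z$.
> 2. Perform $\lceil24/\epsilon\rceil$ independent trials, as follows.
>    - Put each $x\in V_j$ into $U$ independently with probability $\pi_x=\min\{1,\ B(ka_x/\Gamma+1/|V_j|)\}$, and set $w_x=1/\pi_x$. Abandon the trial if $|U|>N$.
>    - In the Euclidean case, let $F$ consist of all averages of $t$ points of $U\cup Z$, with repetitions allowed.
>    - Query all pairs in $U$ and run Algorithm 2 on $(U,w,F)$.
> 3. Among $Z$ and the results of the trials, return the set $C$ with the smallest $\Phi(X,C)$.

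The following lemmata concern a single trial and are proved in Appendix C.

**Lemma 10.** With probability at least $1-\epsilon/5$, all of the following hold.

- (a) $|U|\le N$ and $\sum_{x\in U}w_xa_x\le2\Gamma$.
- (b) For every $j$, we have $w(U\cap V_j)\ge(1-\epsilon)|V_j|$, and the sample points in the core of $V_j$ have weight at least $|V_j|/4$.
- (c) Every nonempty $C\subseteq F$ with $|C|\le k$ satisfies $(1-6\epsilon)\Phi(X,C)\le\Phi_w(U,C)+7\epsilon\Gamma$.

For an arbitrary hidden clustering, the sampled value of $\Phi^*$ need not be concentrated. This is why we make several trials.

**Lemma 11.** With probability at least $\epsilon/2$, there are $f_1,\dots,f_K\in F$ with
$$\Psi\le(1+O(\epsilon))\Phi^*\qquad\text{and}\qquad\Psi':=\sum_i\Phi(X_i,f_i)=O(\Phi^*/\epsilon).$$

The next two lemmata deal with poorly sampled clusters and with points of large weight. They assume the event of Lemma 10 and regular noise.

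**Lemma 12.** If there is a large cluster, then $|U|\ge s$. Moreover, $sR\le6(\Psi'+\Gamma)$.

**Lemma 13.** Call $x\in U$ *heavy* if $w_x>1$.

- (a) If $x$ is heavy and $C\neq\emptyset$, then $w_xD(x,C)\le16(G(C)+\Gamma/k)/B$.
- (b) $\sum_{i\in J}\sum_{x\in U_i\text{ heavy}}w_x\beta_i=O(\Psi+\Gamma)$.

Together with the analysis of Section 3, these give the main theorem.

**Theorem 14.** There is a constant $c$ such that the following holds for $\epsilon\in(0,1/2]$. Let $K_0$ be the number of clusters with fewer than $c\epsilon^{-3}\ln(k\Lambda/\epsilon)$ points, and let $k\ge K+cK_0\ln(1/\epsilon)$. With probability at least $0.99$, the improved algorithm returns at most $k$ centers $C$ with
$$\Phi(X,C)\le(1+\epsilon)\Phi^*.$$
It makes $O(\epsilon^{-11}k^2\Lambda^2)$ non-adaptive queries. Its running time is $\mathrm{poly}(n,d)\,(k/\epsilon)^{O(1/\epsilon)}$ in the Euclidean case and $\mathrm{poly}(n,|F|)\,(k\Lambda/\epsilon)^{O(\log(1/\epsilon))}$ in the finite case.

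*Remark 1.* Fix $\epsilon$ and take $k=K$ in the Euclidean case. A sample then has $O(K\log K)$ points, and an average cluster has only $O(\log K)$ of them. This is far below the square root of the sample size. The algorithm avoids the planted clique barrier because it may leave most clusters unrecovered.

## 5 Small Clusters

When the budget is exactly $K$, some assumption on the cluster sizes is necessary. The proof of the following theorem is in Appendix D.

**Theorem 15.** Fix $p\in(0,1/2)$, and let the oracle answer incorrectly on every corrupted pair. Consider Euclidean instances whose hidden clustering is an optimal $K$-means clustering with all clusters of size three. Suppose that an algorithm, making any number of queries, returns $K$ centers of cost at most $(1+\epsilon)\Phi^*$ with probability at least $1/2$.

- (a) If it runs in time $\mathrm{poly}(n,d,1/\epsilon)$, then $\mathrm{NP}=\mathrm{RP}$.
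- (b) If it runs in time $(nd)^{\mathrm{poly}(1/\epsilon)}$, then for some $\eta>0$, 3SAT with $L$ clauses can be decided in randomized time $\exp(O(L^{1-\eta}))$.

*Remark 2.* Theorem 5 of [1] states a $(1+\epsilon)$-approximation with a persistently noisy oracle for all inputs. That paper requires time polynomial in $n$, $d$, $K$ and $1/\epsilon$, so by part (a) the statement needs an additional assumption unless $\mathrm{NP}=\mathrm{RP}$. Sampling with replacement does not enlarge a small cluster, because repeated draws of a point bring no new answers.

*Remark 3.* We do not determine the exact size threshold for fixed $\epsilon$, and we do not prove that a quadratic number of queries is necessary.

## A Supplementary Preliminaries

We use Bernstein's inequality in the following form.

**Lemma 16.** Let each $x\in X$ belong to $U$ independently with probability $\pi_x>0$, and let $w_x=1/\pi_x$. Suppose that $\sum_x|h(x)|\le H$, and that $w_x|h(x)|\le\theta H$ whenever $\pi_x<1$. Then for $\eta\in(0,1]$,
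$$\Pr\Big[\Big|\sum_{x\in U}w_xh(x)-h(X)\Big|>\eta H\Big]\le2e^{-\eta^2/(3\theta)}.$$

### A.1 Proof of Lemma 3

By averaging, it suffices to prove (a) for $|S|=|S'|=\ell$. The sum $\xi(S,S')$ has mean at least $\delta\ell^2$. Each independent sign occurs in it at most twice, so the squares of the coefficients add up to at most $2\ell^2$. By Hoeffding's inequality, the failure probability is at most $e^{-\delta^2\ell^2/16}\le N^{-3\ell}$. There are at most $N^{2\ell}$ pairs of sets.

In (b), each of at most $N^2$ pairs $(x,i)$ fails with probability at most $e^{-\delta^2\ell/8}\le N^{-6}$. A union bound completes the proof. ∎

### A.2 Proof of Lemma 4

A block has at most $(2e/\epsilon)^b$ subsets of size $b$, and each can be tested in time $3^b\,\mathrm{poly}(N)$. This gives the running time.

Let $S$ be a seed. We claim that some cluster contains more than $b-\ell$ of its points. Otherwise $S$ can be split into two parts of size at least $\ell$ without cutting a cluster. Indeed, if some cluster has at least $\ell$ points in $S$, take those points as one part. If none does, collect clusters until their total lies in $[\ell,2\ell)$, and use $b\ge3\ell$. Choose $\ell$-subsets $S',S''$ of the two parts. Then $A(S',S'')\le-\xi(S',S'')<0$, a contradiction.

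So for some $i$, the set $S_0=S\cap U_i$ satisfies $|S\setminus S_0|<\ell$ and $|S_0|\ge2\ell/\delta$. Let $\sigma(x)=1$ for $x\in U_i$ and $\sigma(x)=-1$ otherwise. Then
$$\sigma(x)A(x,S)\ge\xi(x,S_0)-\ell .$$
Every $x\in\mathrm{Maj}(S)\,\triangle\,U_i$ therefore has $\xi(x,S_0)\le\ell\le\frac\delta2|S_0|$. By Lemma 3(a), there are fewer than $\ell$ such points. By Lemma 3(b), every $x\in U$ then satisfies
$$\sigma(x)A(x,\mathrm{Maj}(S))\ge\xi(x,U_i)-\ell>\tfrac\delta2|U_i|-\ell\ge0 .$$
Hence $\mathrm{Maj}(\mathrm{Maj}(S))=U_i$.

By Lemma 3(a), any $b$ points of one cluster form a seed. A cluster that is not output thus has fewer than $b$ points in each block. Its points in the first block contribute at most $b\max_{U_i}u$ to $u(U_i)$. In a later block, every value of $u$ is at most the average over the preceding block, a comparison familiar from [4]. The later blocks therefore contribute at most $b\,u(U)/\lceil b/\epsilon\rceil\le\epsilon\,u(U)$. ∎

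## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 5

If $K=1$ and the cluster is large, then the first block of any scan contains a seed. So $J=\emptyset$ when $K=1$, and we may assume $K\ge2$.

For $i\in J$, let $H_i=\{x\in U:D(x,f_i)<\beta_i/4\}$. These sets are disjoint. Every point of $H_i\triangle U_i$ is at squared distance at least $\beta_i/4$ from the center $g_{i'}$ of its own cluster. Each point lies in at most two of the sets $H_i\triangle U_i$ and has weight at least one. Therefore
$$\sum_{i\in J}|H_i\triangle U_i|\,\beta_i\le8\Psi .$$

Phase 1 scanned $H_i$ without recovering cluster $i$. By (2.2), $|U_i\cap H_i|\le\epsilon|H_i|+b$, and so $|U_i\cap H_i|\le|H_i\setminus U_i|+2b$. It follows that
$$|U_i|\le|H_i\triangle U_i|+2b\qquad\text{and}\qquad|H_i|\le2|H_i\setminus U_i|+2b .$$
If $\beta_i>4\rho(f_i)$, then $|H_i|\ge s\ge4b$, and hence $b\le|H_i\setminus U_i|$. Otherwise $2b\beta_i\le8b\rho(f_i)$. In both cases,
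$$|U_i|\beta_i\le3|H_i\triangle U_i|\beta_i+8b\rho(f_i).$$
Summing over $J$ proves the lemma. ∎

### B.2 Proof of Lemma 6

For each $i\in J$, choose $\nu(i)\ne i$ with $D(g_i,g_{\nu(i)})=\beta_i$. The graph with edges $\{i,\nu(i)\}$ has an orientation with out-degrees at most one, so it is 3-colorable. Hence there is $J'\subseteq J$ with $|J'|\ge|J|/3$ such that $\nu(i)\notin J'$ for all $i\in J'$.

Consider the solution $\{g_i:i\notin J'\}$. It contains $P$ and has at most $2|J|/3+K_0$ further centers. By (3.1), $m\ge|J|+\gamma K_0$, so the number of further centers is at most $\lfloor2m/3\rfloor$.

A point $x\in U_i$ with $i\in J'$ can use $g_{\nu(i)}$, at squared distance at most $2D(x,g_i)+2\beta_i$. This solution therefore costs at most $2\Psi+2\sum_{i\in J}w(U_i)\beta_i$. Now apply Lemma 2. ∎

### B.3 Proof of Lemma 7

At least $s$ points $y\in U$ have $D(y,f)\le\rho(f)$. By (2.1), each of them satisfies
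$$D(y,C)-D(y,f)\ge\tfrac12D(f,C)-2\rho(f).$$
Their weights are at least one, so $D(f,C)\le2G(C)/s+4\rho(f)$. By (2.1) with $\eta=\epsilon$,
$$D(x,C)-(1+\epsilon)D(x,f)\le(2/\epsilon)D(f,C),$$
which gives the claim. ∎

### B.4 Proof of Lemma 8

If $m=0$, all clusters are recovered and the cost is at most $\Psi$. Suppose that $m\ge1$. Let $C$ be the set of centers before some greedy step, and let $G=G(C)$.

A cluster $i\in I$ has $\Phi_w(U_i,C)\le\Phi_w(U_i,f_i)$, since $\tilde f_i\in C$. Any other cluster has
$$\Phi_w(U_i,C)\le(1+\epsilon)\Phi_w(U_i,f_i)+u_{C,f_i}(U_i).$$
For a small cluster, we bound the last term by $G$. For $i\in J$, the call Scan$(u_{C,f_i})$ did not output $U_i$, so by (2.2) the last term is at most $\epsilon G+b\max_{U_i}u_{C,f_i}$.

Put $\tau=(1+\epsilon)\Psi+M$. Summing over the clusters and using (3.2) and $|J|\le m$, we obtain
$$\Phi_w(U,C)-\tau\le(K_0+9\epsilon m)\,G\le\frac{2m}\gamma\,G .$$
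The second inequality uses $K_0\le m/\gamma$ and $9\epsilon\gamma\le1$.

The greedy step lowers the cost by $G$. While the excess over $\tau$ is positive, each step thus multiplies it by at most $e^{-\gamma/(2m)}$. After $\lceil m/3\rceil$ steps, the excess is at most $e^{-\gamma/6}\Phi_w(U,C^0)\le\epsilon\,\Phi_w(U,C^0)$. ∎

### B.5 Proof of Theorem 9

Take $U=X$, $w\equiv1$, $N=n$ and $s=\lceil b/\epsilon^2\rceil$. In the finite case, take $f_i=\mu_i$. In the Euclidean case, let $F$ consist of all averages of $\lceil1/\epsilon\rceil$ points of $X$, and choose $f_i$ by Lemma 1. In both cases $\Psi\le(1+\epsilon)\Phi^*$.

Fewer than $s$ points are at squared distance less than $\rho(f_i)$ from $f_i$. A large cluster therefore has $\Phi(X_i,f_i)\ge s\rho(f_i)$, and so $sR\le\Psi$. Lemmata 5 and 6 give $\Phi(X,C^0)=O(\Psi)$. By Lemma 7, condition (3.2) holds with $M=8bR/\epsilon\le8\epsilon\Psi$. By Lemma 8, the output costs at most $(1+O(\epsilon))\Phi^*$.

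The noise is regular with probability at least $1-1/n$. The algorithm makes polynomially many calls to Scan in $n$ and $|F|$, which gives the running time. ∎

## C Omitted Proofs in Section 4

We have $\sum_x\pi_x\le2Bk$. If $x\in V_j$ and $\pi_x<1$, then
$$|V_j|>B,\qquad w_xa_x\le\frac{\Gamma}{Bk},\qquad w_y\le\frac{|V_j|}{B}\ \text{ for all }y\in V_j. \tag{C.1}$$

### C.1 Proof of Lemma 10

For (a), apply Lemma 16 with $\eta=1$ and $\theta=1/(Bk)$, once to $h=\pi$ with $H=2Bk$ and once to $h=a$ with $H=\Gamma$. For (b), apply it to the indicators of each cell and each core, with $H=|V_j|$, $\theta=1/B$ and $\eta=\epsilon$. For large $c_0$, the total failure probability is at most $\epsilon/10$.

For (c), first fix a set $C$. For $x\in V_j$, the triangle inequality gives
$$|D(x,C)-D(z_j,C)|\le D(x,z_j)+2\sqrt{D(x,z_j)D(z_j,C)}\le\epsilon D(z_j,C)+2a_x/\epsilon .$$
Let $h_C(x)$ be $D(x,C)-D(z_j,C)$ clipped to the interval $[-2a_x/\epsilon,\,2a_x/\epsilon]$. Then
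$$(1-\epsilon)D(z_j,C)+h_C(x)\le D(x,C)\le(1+\epsilon)D(z_j,C)+h_C(x).$$
Put
$$\Sigma=\sum_j|V_j|D(z_j,C),\qquad E_C=\Big|\sum_{x\in U}w_xh_C(x)-h_C(X)\Big| .$$
By (2.1), $\Sigma\le2\Phi(X,C)+\Gamma$. When (b) holds,
$$\Phi(X,C)-\Phi_w(U,C)\le\big(1+\epsilon-(1-\epsilon)^2\big)\Sigma+E_C\le6\epsilon\,\Phi(X,C)+3\epsilon\Gamma+E_C .$$

It remains to show that, with probability at least $1-\epsilon/10$, we have $E_C\le4\epsilon\Gamma$ for all the sets $C$ in (c). For a fixed $C$, Lemma 16 with $H=2\Gamma/\epsilon$, $\theta=1/(Bk)$ and $\eta=\epsilon^2$ gives
$$\Pr[E_C>2\epsilon\Gamma]\le2e^{-\epsilon^4Bk/3}.$$
In the finite case, a union bound over at most $|F|^k$ sets suffices.

In the Euclidean case, $F$ depends on $U$. Each set $C$ is specified by a sequence of $kt$ entries, each of which is a center in $Z$ or a data point. Fix such a sequence, and let $Y$ be its set of data points. The sequence is relevant only if $Y\subseteq U$.

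Conditioning on $Y\subseteq U$ amounts to adding $Y$ to an unconditioned sample. By (C.1), this changes $E_C$ by at most $kt\cdot2\Gamma/(\epsilon Bk)\le2\epsilon\Gamma$. Hence
$$\Pr[Y\subseteq U\text{ and }E_C>4\epsilon\Gamma]\le2e^{-\epsilon^4Bk/3}\prod_{y\in Y}\pi_y .$$
Each entry of a sequence is a center in $Z$, a repetition of an earlier entry, or a new data point. The sum of $\prod_{y\in Y}\pi_y$ over all sequences is therefore at most $(k+kt+2Bk)^{kt}\le N^{kt}$. For large $c_0$ we have $t\ln N\le\epsilon^4B/6$. The failure probability is then at most $2e^{-\epsilon^4Bk/6}\le\epsilon/10$. ∎

### C.2 Proof of Lemma 11

The sum $\sum_i\Phi_w(U_i,\mu_i)$ has mean $\Phi^*$. By Markov's inequality, it is at most $(1+\epsilon)\Phi^*$ with probability at least $\epsilon/2$. Assume this event. In the finite case, take $f_i=\mu_i$.

In the Euclidean case, let $z(i)$ be a point of $Z$ nearest to $\mu_i$, and let $e_i=|X_i|D(\mu_i,z(i))$. By (2.1), $\sum_ie_i\le2\Phi^*+\Gamma=O(\Phi^*)$. Apply Lemma 1 to $U_i$ together with the point $z(i)$, taken with weight $\epsilon|X_i|$. This gives $f_i\in F$ with
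$$\Phi_w(U_i,f_i)+\epsilon|X_i|D(z(i),f_i)\le(1+\epsilon)\big(\Phi_w(U_i,\mu_i)+\epsilon e_i\big).$$
Summing over $i$ shows that $\Psi\le(1+O(\epsilon))\Phi^*$ and $\sum_i|X_i|D(z(i),f_i)=O(\Phi^*/\epsilon)$. The bound on $\Psi'$ follows from
$$\Phi(X_i,f_i)\le3\big(\Phi(X_i,\mu_i)+e_i+|X_i|D(z(i),f_i)\big).\qquad∎$$

### C.3 Proof of Lemma 12

Let $X_i$ be large, and let $e$ be the average of $D(y,f_i)+a_y$ over $y\in X_i$. At least $s$ points $y\in X_i$ have $D(y,f_i)+a_y\le2e$. If all of them are sampled, then $\rho(f_i)\le2e$.

Otherwise one such point $y$, say in $V_j$, has $\pi_y<1$. By (C.1) and Lemma 10(b), the core of $V_j$ contains at least $B/4\ge s$ sample points. The squared distance from each of them to $f_i$ is at most
$$3\big(2v_j+D(z_j,y)+D(y,f_i)\big)\le12e .$$
In either case, $|U|\ge s$ and $s\rho(f_i)\le6|X_i|e=6(\Phi(X_i,f_i)+a(X_i))$. Summing over the large clusters proves the lemma. ∎

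### C.4 Proof of Lemma 13

(a) Let $x\in V_j$, and note that $z_j\in F$. Every point $y$ in the core of $V_j$ satisfies $D(y,C)-D(y,z_j)\ge\frac12D(z_j,C)-4v_j$. The sampled core has weight at least $|V_j|/4$, so $D(z_j,C)\le8G(C)/|V_j|+8v_j$. By (2.1),
$$D(x,C)\le16\big(a_x+G(C)/|V_j|\big).$$
Multiplying by $w_x$ and using (C.1) gives the claim.

(b) Let $i(y)$ denote the cluster of $y$, and put
$$W_j=w(U\cap V_j),\qquad r_j=\frac1{W_j}\sum_{y\in U\cap V_j}w_yD(z_j,g_{i(y)}).$$
By (2.1) and Lemma 10(a), $\sum_jW_jr_j\le2\Psi+4\Gamma$.

Let $i\in J$, and suppose that $V_j$ contains a heavy point of $U_i$. We claim that some $g_{i'}$ with $i'\ne i$ satisfies
$$D(z_j,g_{i'})\le 2r_j+4v_j+\frac{2\Psi_j}{|V_j|}\cdot 0 \;=\;2r_j+4v_j,$$
provided that cluster $i$ holds less than half of the weight of $U\cap V_j$. Indeed, the points $y$ with $D(z_j,g_{i(y)})\le2r_j$ hold at least half of that weight, so one of them has $i(y)\ne i$. This even gives the bound $2r_j$.

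To guarantee the proviso, **Phase 1 of Algorithm 2, when called from Algorithm 3, also runs Scan$(w\cdot\mathbf 1_{V_j})$ for every cell $V_j$.** These at most $k$ calls need no further queries, and Lemmata 5–8 are unaffected by them. Since cluster $i$ was not recovered, (2.2), (C.1) and Lemma 10(b) give
$$w(U_i\cap V_j)\le\epsilon W_j+b|V_j|/B<W_j/2 .$$

Consequently every heavy $x\in U_i\cap V_j$ satisfies
$$\beta_i\le3\big(D(g_i,x)+D(x,z_j)+2r_j\big).$$
Multiplying by $w_x$ and summing gives a total of at most $3\Psi+6\Gamma+6\sum_jW_jr_j=O(\Psi+\Gamma)$. ∎

### C.5 Proof of Theorem 14

We run Algorithm 3 with the cell scans of Section C.4 included in Phase 1. In each trial, the events of Lemmata 10 and 11 both hold with probability at least $\epsilon/4$. They therefore hold in some trial with probability at least $1-e^{-6}$. The samples are independent of the noise, so by Lemma 3 the noise is regular in every trial that is not abandoned, except with probability at most $\lceil24/\epsilon\rceil/N\le0.005$. Consider a trial in which all these events occur.

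By Lemmata 11 and 12,
$$bR\le6\epsilon^3(\Psi'+\Gamma)=O(\epsilon^2\Phi^*).$$
Split $w(U_i)$ into its points of weight one and its heavy points. Lemmata 5 and 13(b) give $\sum_{i\in J}w(U_i)\beta_i=O(\Phi^*)$. By Lemma 6, $\Phi_w(U,C^0)=O(\Phi^*)$.

Next apply Lemma 7 to the points of weight one and Lemma 13(a) to the heavy points. For every $i\in J$,
$$b\max_{x\in U_i}u_{C,f_i}(x)\le8\epsilon\,G(C)+\frac{8b}\epsilon\rho(f_i)+\frac{8\epsilon\Gamma}k .$$
Thus (3.2) holds with $M=8bR/\epsilon+8\epsilon\Gamma=O(\epsilon\Phi^*)$. By Lemma 8, the trial returns $C$ with $\Phi_w(U,C)\le(1+O(\epsilon))\Phi^*$. By Lemma 10(c), the same bound holds for $\Phi(X,C)$.

The algorithm queries $O(N^2/\epsilon)=O(\epsilon^{-11}k^2\Lambda^2)$ pairs, and their choice does not depend on any answer. The running time follows from Lemma 4 and, in the Euclidean case, from $|F|\le(N+k)^t$. ∎

## D Omitted Proofs in Section 5

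We use the following consequence of the quasi-linear PCP theorem [7] and the linear-size gap reduction to bounded three-dimensional matching [24]. There are constants $\kappa$ and $\theta>0$ and a polynomial-time reduction that maps a 3SAT formula with $L$ clauses to a family of triples on $3M$ elements, with $M\le L\,\mathrm{polylog}\,L$ and each element in at most $\kappa$ triples. If the formula is satisfiable, the family contains $M$ disjoint triples. Otherwise it does not contain $(1-\theta)M$ disjoint triples.

### D.1 Proof of Theorem 15

*The instance.* Make $T$ copies of every triple, and replace each copy by the triangle-partition gadget of [11]. For each element $e$ of the triple, the gadget has new vertices $e',e'',e'''$ and the triangles $\{e,e',e''\}$ and $\{e',e'',e'''\}$. The three vertices $e'''$ form a central triangle. The resulting graph has no other triangles and no 4-clique.

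If disjoint triangles cover all nine new vertices of a gadget, then the gadget is in one of two states.

- It is *on*: it uses the central triangle and the three triangles containing its elements.
- It is *off*: it uses the three triangles $\{e',e'',e'''\}$.

The graph has $n=O(TM)$ vertices and maximum degree at most $\Delta=4\kappa T$. Let $K=n/3$. Represent each vertex by a 0/1 vector with exactly $\Delta$ ones, one for each incident edge and the rest in private coordinates. Squared distances are $2\Delta-2$ for edges and $2\Delta$ for non-edges. A partition into $K'\le K$ nonempty parts therefore has cost
$$(\Delta-1)(n-K')+\sum_{\text{parts }Y}\frac{2\bar e(Y)}{|Y|}, \tag{D.1}$$
where $\bar e(Y)$ counts the non-edges in $Y$. In particular, a partition into triangles is optimal and costs $2K(\Delta-1)$.

*Decoding.* Suppose that $K$ centers have cost at most $(1+\epsilon)2K(\Delta-1)$. For their Voronoi partition, the sum in (D.1) is at most $q=2\epsilon K\Delta$.

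Every part $Y$ that is not a clique has $\bar e(Y)\ge|Y|^2/16$. This is immediate for $|Y|\le4$, and follows from Turán's theorem for $|Y|\ge5$. Such parts thus contain at most $8q$ vertices in total. The other parts are at most $K$ cliques of size at most three, and they cover at least $3K-8q$ vertices. So at least $K-8q$ parts are triangles, and these miss at most $24q$ vertices.

An element that is not covered by a gadget in the on state is either missed, or covered by a gadget with a missed new vertex. There are at most $72q$ such elements. The gadgets that are on therefore give at least $M-24q$ disjoint triples. Since $q=O(\epsilon T^2M)$, we can choose $\epsilon=\Theta(1/T^2)$ so that $24q\le\theta M$. Centers of the stated cost then certify that the formula is satisfiable.

*Simulating the oracle.* Let $\mathbb Q$ be the distribution of all noisy answers for the partition in which every gadget is off and every element is a singleton. We can sample from $\mathbb Q$ without knowing any solution.

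Suppose that the formula is satisfiable, and fix $M$ disjoint triples. For each of them, turn on one of its $T$ gadgets uniformly at random, and leave all other gadgets off. This gives a random optimal clustering into triangles. Let $\mathbb P$ be the resulting distribution of the answers.

Turning on a gadget $g$ changes the correct answer on 15 pairs, and these sets of pairs are disjoint for different gadgets. Let $Y_g$ be the likelihood ratio of on against off for those answers. Under $\mathbb Q$, the variables $Y_g$ are independent, with mean one and second moment
$$\lambda=\Big(\frac{p^2}{1-p}+\frac{(1-p)^2}p\Big)^{15}.$$
The ratio $d\mathbb P/d\mathbb Q$ is a product of $M$ independent averages, each of $T$ such variables. Its second moment under $\mathbb Q$ is
$$\Big(1+\frac{\lambda-1}T\Big)^M\le e^{\lambda M/T}.$$
The assumed algorithm succeeds under $\mathbb P$ with probability at least $1/2$. By the Cauchy–Schwarz inequality, it reaches the target cost under $\mathbb Q$ with probability at least $\frac14e^{-\lambda M/T}$.

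We can therefore decide satisfiability with one-sided error. We run the algorithm $O(e^{\lambda M/T})$ times on independent samples from $\mathbb Q$, stop each run at its time bound, and check the cost of its output.

For (a), take $T=M$. Then a constant number of polynomial-time runs suffices.

For (b), let the running time be $(nd)^{O(\epsilon^{-c})}$ with $c\ge1$, and take $T=\lceil M^{1/(4c)}\rceil$. Each run takes time $\exp(O(\sqrt M\log M))$, and there are $\exp(O(M^{1-1/(4c)}))$ runs. Since $M\le L\,\mathrm{polylog}\,L$, the total time is $\exp(O(L^{1-\eta}))$ for any fixed $\eta<1/(4c)$. ∎
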